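# Lipschitz Homeomorphisms and a Short Proof of the Strong Stability Criteria for Semidefinite and Lorentz Complementarity Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Pang, Sun, and Sun characterized the strongly stable solutions of a semidefinite complementarity problem with continuously differentiable data by a linear problem on the critical cone and by a determinant–index condition. This paper gives a short proof of their theorem and of its Lorentz counterpart. An explicit rotation turns the normal map of the problem into that of the linear problem, up to a term of arbitrarily small Lipschitz constant. A rank-one perturbation argument then proves the determinant–index criterion for every locally Lipschitz map of a Euclidean space. Neither step uses semismoothness. The original determinant condition and definition of stability need small corrections, which we justify by counterexamples.

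## 1 Introduction

Strong regularity, due to Robinson [18], and strong stability, due to Kojima [8], both express that a solution survives perturbation of the data and moves in a Lipschitzian way. For a complementarity problem (CP) on a curved cone, a linearized test for these properties must account for the curvature. Pang, Sun, and Sun [16, Theorem 17] found such a test for the cone of positive semidefinite matrices. For a solution of a CP with continuously differentiable data, they showed the equivalence of

- strong stability/regularity;
- unique and Lipschitz solvability of a linear CP on the critical cone;
- agreement of the signs of certain determinants with a topological index.

Their proof starts from the semismoothness and the directional derivative of the matrix projector [20]. A long analysis of sequences of spectral decompositions identifies the B-subdifferential of the projector with that of its directional derivative [16, Lemma 11]. A chain rule [16, Proposition 7] carries this identity to the normal map. The conclusion then comes from an inverse function theorem [16, Theorem 6], whose decisive implication is quoted from Gowda [6].

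We replace all of these ingredients with two short arguments. The first, Proposition 7, is a change of variables that is checked by computing two commutators. It yields the equivalence of the first two conditions without any generalized Jacobian or index. The second, Theorem 5, handles the third condition: if a map nearly identifies two points, a small rank-one perturbation identifies them exactly, and this is incompatible with degree ±1 when all Jacobian determinants have the same sign.

The main result is Theorem 9, which also covers the Lorentz cone. We prove the whole of [16, Theorem 6] as well, in Corollary 6. Beyond calculus and elementary convex analysis, these proofs use only Rademacher's theorem and the basic theory of the Brouwer degree.

Our references to [16] follow its revised manuscript of October 12, 2002. Two points in that text cannot be taken literally. The definition of stability asks too much (see the remark after Definition 1), and the determinant condition counts the curvature twice (Example 10). The latter can be repaired in two natural ways, and we prove both versions.

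### Earlier inverse function theorems and reductions

Determinant–index criteria were proved by Pang and Ralph [15] for piecewise smooth maps and by Gowda [6] for semismooth maps. We take from this line of work the idea of counting preimages with the degree. For general Lipschitz maps, the criterion can be extracted from the theory of quasiregular mappings, through Reshetnyak's theorem that such maps are open and discrete; see [17] and [9, Lemma 12]. What we offer in Theorem 5 is therefore an elementary proof. Linear perturbations are combined with the degree by Kovalev and Onninen [9], who credit an idea of Kirchheim and Székelyhidi. Rank-one perturbations are familiar from the radius theorems of Dontchev, Lewis, and Rockafellar [4].

Discarding a term of small Lipschitz constant is Robinson's method [18, 19], and changing variables beforehand was proposed by Kuntz and Scholtes [11] for piecewise smooth maps. The closest recent work is that of Ma and Sun [13]. They lift a cone reduction, discard such terms, and apply a homological inverse mapping theorem. Their conclusion is a different one, namely that the Aubin property is equivalent to strong regularity on $C^2$-cone reducible sets. Our change of variables is the classical block diagonalization of matrix perturbation theory (see [7]), scaled so that it leads directly to the critical cone.

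## 2 The Finite-Dimensional CP

Let $K$ be a closed convex cone in a Euclidean space $E$, with dual cone $K^*$ and projector $\Pi_K$. For $F:E\to E$, the CP $(K,F)$ and its normal map are
$$K\ni x\perp F(x)\in K^*,\qquad \mathbf F^{\rm nor}_K(z)\equiv F(\Pi_K(z))+z-\Pi_K(z).$$
A point $x$ solves the CP $(K,F-q)$ exactly when $x=\Pi_K(x-F(x)+q)$. Hence the formulas
$$x=\Pi_K(z),\qquad z=x-F(x)+q \tag{1}$$
give a bijection between the solutions $x$ of that problem and the solutions $z$ of $\mathbf F^{\rm nor}_K(z)=q$.

Call a bounded open neighborhood $\mathcal N$ of a solution $x^*$ *isolating* if $F$ is continuous on $K\cap\operatorname{cl}\mathcal N$ and $\operatorname{cl}\mathcal N$ contains no other solution.

**Definition 1** A solution $x^*$ of the CP $(K,F)$ is

(a) *strongly regular* if it is isolated and, for each isolating $\mathcal N$ and all small $q$, the CP $(K,F-q)$ has exactly one solution in $\mathcal N$, which is Lipschitz in $q$;

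(b) *strongly stable* if it is isolated and each isolating $\mathcal N$ admits $c,\varepsilon>0$ with the following property. Whenever $F_1,F_2$ are continuous and within $\varepsilon$ of $F$ on $K\cap\operatorname{cl}\mathcal N$, the CPs $(K,F_i)$ have solutions in $\mathcal N$, and any such solutions $x_i$ satisfy
$$\|x_1-x_2\|\le c\,\|(F-F_1)(x_1)-(F-F_2)(x_2)\|. \tag{2}$$

**Remark.** The wording of [16, Definition 1] allows unbounded $\mathcal N$ and asks for uniqueness under every small continuous perturbation. Either reading would make the characterization false already for $K=\mathbb R_+$, $x^*=0$, and $F'(0)=1$. For the first, take $F(x)=xe^{-x}$ and $\mathcal N=\mathbb R$. For the second, take $F(x)=x$ and $F_1(x)=\max(x-\varepsilon,0)$. Inequality (2) does give uniqueness when $F-F_1$ has Lipschitz constant less than $1/c$.

**Definition 2** A map $\Phi:E\to E$ is a *locally Lipschitz homeomorphism* near $x^*$ if it is Lipschitz near $x^*$ and, for some $c>0$,
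$$\|\Phi(x_1)-\Phi(x_2)\|\ge c\,\|x_1-x_2\|\quad\text{for all }x_1,x_2\text{ near }x^*. \tag{3}$$
It is a *globally Lipschitz homeomorphism* if it is bijective and both $\Phi$ and $\Phi^{-1}$ are Lipschitz on $E$.

By invariance of domain, the local inverse is defined on a full neighborhood of $\Phi(x^*)$. The next result is known [5]; we include a proof for completeness.

**Theorem 3** Let $F$ be Lipschitz near a solution $x^*$ of the CP $(K,F)$, and let $z^*\equiv x^*-F(x^*)$. The following are equivalent:

(a) $x^*$ is strongly stable;

(b) $x^*$ is strongly regular;

(c) $\mathbf F^{\rm nor}_K$ is a locally Lipschitz homeomorphism near $z^*$.

**Proof.** Constant perturbations give (a) ⇒ (b). Under (b), let $s(q)$ be the solution in an isolating neighborhood. For $z$ near $z^*$ and $q=\mathbf F^{\rm nor}_K(z)$, (1) gives $z=s(q)-F(s(q))+q$. This is Lipschitz in $q$, so (c) holds.

Assume (c), and put $s(q)\equiv\Pi_K((\mathbf F^{\rm nor}_K)^{-1}(q))$. By (1), for small $q$ this is the only solution of the CP $(K,F-q)$ near $x^*$. In particular, $x^*$ is isolated. If $\mathcal N$ is isolating, compactness shows that the solutions in $\operatorname{cl}\mathcal N$ tend to $x^*$ as $q\to0$. So for some $\varepsilon>0$, $s(q)$ is the only solution in $\mathcal N$ when $\|q\|\le\varepsilon$.

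For $F_i$ as in Definition 1, the map $q\mapsto(F-F_i)(s(q))$ has a fixed point in the closed $\varepsilon$-ball by Brouwer's theorem. The corresponding $s(q)$ solves the CP $(K,F_i)$. Every solution $x_i\in\mathcal N$ satisfies $x_i=s((F-F_i)(x_i))$, and (2) follows because $s$ is Lipschitz. Q.E.D.

## 3 Lipschitz Homeomorphisms

Write $Jg(x)$ for the Fréchet derivative. A Lipschitz map from an open subset of $E$ to $E$ is differentiable almost everywhere and sends null sets to null sets.

Let $U$ be bounded and open, let $g$ be continuous on $\operatorname{cl}U$, and let $y\notin g(\partial U)$. We denote the Brouwer degree by $\deg(g,U,y)$. If $x$ is isolated in $g^{-1}(g(x))$, the index $\operatorname{ind}(g,x)$ is the degree at $g(x)$ on a small ball about $x$. *Any condition involving an index is understood to include this isolation.* We use the following standard facts [12].

- The degree is invariant under homotopies that avoid $y$ on $\partial U$, hence under small changes of $g$ and $y$. If it is nonzero, then $y\in g(U)$.
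- If $y$ has finitely many preimages, the degree is the sum of their indices.
- If $Jg(x)$ exists and is nonsingular, then $\operatorname{ind}(g,x)=\operatorname{sgn}\det Jg(x)$. Differentiability at the single point $x$ suffices, by a linear homotopy.
- An orientation-preserving diffeomorphic change of variable preserves the index.

**Lemma 4** Let $\Psi:E\to E$ be Lipschitz and positively homogeneous.

(a) If $\Psi$ is a locally Lipschitz homeomorphism near $0$, it is a globally Lipschitz homeomorphism.

(b) If $0$ is an isolated zero of $\Psi$, and $\Phi$ is continuous near $x^*$ with $\Phi(x^*+h)=\Psi(h)+o(\|h\|)$, then $\operatorname{ind}(\Phi,x^*)=\operatorname{ind}(\Psi,0)$.

**Proof.** In (a), scaling extends (3) to $E$, and the range is a cone containing a neighborhood of $0$. In (b), homogeneity gives $\|\Psi(h)\|\ge c\|h\|$ for some $c>0$. So the segment from $\Psi(h)$ to $\Phi(x^*+h)$ misses $0$ for small $h\ne0$. Q.E.D.

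Let $\Phi$ be Lipschitz near $x^*$, and let $S$ be a set of differentiability points of $\Phi$ that contains almost every point near $x^*$. Put
$$\partial_S\Phi(x^*)\equiv\Big\{\lim_{k\to\infty}J\Phi(x^k):\ x^k\in S,\ x^k\to x^*\Big\}.$$
When $S$ contains all differentiability points, this is the B-subdifferential $\partial_B\Phi(x^*)$. The freedom to choose $S$ will spare us a chain rule.

**Theorem 5** Let $\Phi:E\to E$ be Lipschitz near its zero $x^*$, and let $S$ be as above. Then $\Phi$ is a locally Lipschitz homeomorphism near $x^*$ if and only if
$$\operatorname{sgn}\det V=\operatorname{ind}(\Phi,x^*)=\pm1\quad\text{for every }V\in\partial_S\Phi(x^*). \tag{4}$$

**Proof.** Suppose that (3) holds on the closure of a small open ball $U$ about $x^*$. For $x\in S$ near $x^*$, we have $\|J\Phi(x)h\|\ge c\|h\|$ for all $h$, and
$$\operatorname{sgn}\det J\Phi(x)=\deg(\Phi,U,\Phi(x))=\deg(\Phi,U,0)=\operatorname{ind}(\Phi,x^*).$$
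Since these determinants are bounded away from zero, (4) follows in the limit.

Conversely, assume (4) and let $\sigma$ be the index. Choose a small open ball $U$ about $x^*$ and $c>0$ such that every linear map $R$ with $\|R\|\le c$ satisfies
$$\operatorname{sgn}\det(J\Phi(x)+R)=\sigma\quad\text{for all }x\in S\cap U. \tag{5}$$
This is possible, since otherwise sequences $x^k\to x^*$ and $R^k\to0$ would produce $V\in\partial_S\Phi(x^*)$ with $\sigma\det V\le0$. We have $\deg(\Phi,U,0)=\sigma$. After decreasing $c$, we can therefore choose a ball $U_0\subseteq U$ about $x^*$ such that
$$\deg(\Phi+R,\,U,\,\Phi(x)+Rx)=\sigma\quad\text{for all }x\in U_0\text{ and }\|R\|\le c. \tag{6}$$

Suppose that $x_1,x_2\in S\cap U_0$ satisfy $\|\Phi(x_1)-\Phi(x_2)\|<c\|x_1-x_2\|$. Define
$$Rh\equiv-\frac{\langle x_1-x_2,h\rangle}{\|x_1-x_2\|^2}\,\big(\Phi(x_1)-\Phi(x_2)\big),\qquad g\equiv\Phi+R.$$
Then $\|R\|<c$ and $g(x_1)=g(x_2)\equiv y$. By (5), $g$ has nonzero index at both $x_1$ and $x_2$. Hence every $y'$ close to $y$ has at least two preimages in $U$. By (6), it also satisfies $y'\notin g(\partial U)$ and $\deg(g,U,y')=\sigma$.

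Take such a $y'$ outside the null set $g(U\setminus S)$. By (5), each of its preimages in $\operatorname{cl}U$ is isolated and has index $\sigma$. Their number $m$ is finite by compactness, and $\sigma=\deg(g,U,y')=m\sigma$. This contradicts $m\ge2$.

Thus (3) holds on $S\cap U_0$, and by density on $U_0$. Q.E.D.

### The semismooth inverse function theorem

The next result contains [16, Theorem 6] and removes the semismoothness assumption from its equivalences. It is not needed for Theorem 9. Apart from (b) ⇔ (c), the arguments are the usual ones; see [3, 10, 11, 14].

A locally Lipschitz map $\Phi$ is *semismooth* at $\bar x$ if it is directionally differentiable near $\bar x$ and
$$\Phi'(x;x-\bar x)-\Phi'(\bar x;x-\bar x)=o(\|x-\bar x\|).$$

**Corollary 6** Let $\Phi:E\to E$ be Lipschitz near its zero $x^*$. Then (a) ⇒ (b) ⇔ (c), where

(a) every element of $\operatorname{conv}\partial_B\Phi(x^*)$ is nonsingular;

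(b) $\Phi$ is a locally Lipschitz homeomorphism near $x^*$;

(c) $\operatorname{sgn}\det V=\operatorname{ind}(\Phi,x^*)=\pm1$ for every $V\in\partial_B\Phi(x^*)$.

If $\Psi\equiv\Phi'(x^*;\cdot)$ exists, then (b) ⇒ (d) ⇒ (e), where

(d) $\Psi$ is a globally Lipschitz homeomorphism;

(e) $\operatorname{sgn}\det V=\operatorname{ind}(\Psi,0)=\operatorname{ind}(\Phi,x^*)=\pm1$ for every $V\in\partial_B\Psi(0)$.

In this case (b) implies $(\Phi^{-1})'(0;\cdot)=\Psi^{-1}$, and (b)–(e) are equivalent if $\partial_B\Phi(x^*)\subseteq\partial_B\Psi(0)$. Finally, if (b) holds and $\Phi$ is semismooth near $x^*$, then $\Phi^{-1}$ is semismooth near $0$.

**Proof.** Theorem 5 gives (b) ⇔ (c). For almost all pairs $x_1,x_2$ near $x^*$, Fubini's theorem gives $\Phi(x_1)-\Phi(x_2)=V(x_1-x_2)$, where $V$ is the average of $J\Phi$ over the segment between them. As the pair tends to $x^*$, this average approaches the compact set $\operatorname{conv}\partial_B\Phi(x^*)$. Under (a), its inverse is therefore uniformly bounded, and (3) follows by continuity.

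Suppose that $\Psi$ exists. The difference quotients of $\Phi$ at $x^*$ have a common Lipschitz constant, so they converge uniformly on the unit sphere. Thus $\Psi$ is Lipschitz and
$$\Phi(x^*+h)=\Psi(h)+o(\|h\|). \tag{7}$$
Inequality (3) passes to $\Psi$, so Lemma 4(a) gives (b) ⇒ (d). Theorem 5 for $\Psi$ and Lemma 4(b) give (d) ⇒ (e). The stated inclusion gives (e) ⇒ (c). Under (b), applying $\Psi^{-1}$ to (7) yields $\Phi^{-1}(y)=x^*+\Psi^{-1}(y)+o(\|y\|)$.

In the semismooth case, the same reasoning applies at every $x$ near $x^*$. With $y=\Phi(x)$, it shows that $(\Phi^{-1})'(y;\cdot)$ is the inverse of $\Phi'(x;\cdot)$ and has Lipschitz constant at most $1/c$. Fix $\bar x$ near $x^*$ and let $\bar y=\Phi(\bar x)$. Both $\Phi'(\bar x;x-\bar x)$ and $\Phi'(x;x-\bar x)$ equal $y-\bar y+o(\|x-\bar x\|)$. Hence both $(\Phi^{-1})'(\bar y;y-\bar y)$ and $(\Phi^{-1})'(y;y-\bar y)$ equal $x-\bar x+o(\|y-\bar y\|)$. Q.E.D.

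## 4 Projections in Rotated Coordinates

For Lipschitz maps defined near $0$, write $f\simeq g$ if $f(0)=g(0)$ and the Lipschitz constant of $f-g$ on the $\varepsilon$-ball tends to $0$ with $\varepsilon$. By the triangle inequality, $f$ then satisfies (3) near $0$ if and only if $g$ does. We need one rule, which follows from the mean value inequality. If $\Theta$ is continuously differentiable near $a$, and $f$ is Lipschitz with $f(0)=0$, then
$$\Theta(a+f(h))\simeq\Theta(a)+J\Theta(a)f(h). \tag{8}$$

Fix $z^*\in E$ and put $x^*\equiv\Pi_K(z^*)$. With $\mathcal T$ denoting the tangent cone, the critical cone is
$$\mathcal C\equiv\mathcal T(x^*;K)\cap(x^*-z^*)^\perp.$$
For each of our two cones we specify a self-adjoint positive semidefinite *curvature operator* $\mathcal A$ with $\mathcal A\circ\Pi_{\mathcal C}=\mathcal A$. We then construct a smooth map $\theta$ such that
$$\theta(h)\simeq z^*+h+\mathcal Ah,\qquad \Pi_K(\theta(h))\simeq x^*+\Pi_{\mathcal C}(h). \tag{9}$$

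### 4.1 The semidefinite cone

Let $E=\mathcal S^n$ be the space of symmetric matrices with the trace inner product, and let $K=\mathcal S^n_+$. The projection $Y_+$ of a matrix $Y$ is obtained by replacing its negative eigenvalues by zero.

We write all matrices in an orthonormal eigenbasis of $z^*$. Let $\alpha,\beta,\gamma$ index its positive, zero, and negative eigenvalues $\lambda_i$; any of these sets may be empty. Then
$$z^*=\operatorname{diag}(\Lambda_\alpha,0,\Lambda_\gamma),\qquad x^*=\operatorname{diag}(\Lambda_\alpha,0,0).$$
The tangent cone at $x^*$ consists of the matrices whose principal block on $\beta\cup\gamma$ is positive semidefinite [1]. Hence
$$\mathcal C=\{H:\ H_{\beta\beta}\succeq0,\ H_{\beta\gamma}=0,\ H_{\gamma\gamma}=0\},\qquad
\Pi_{\mathcal C}(H)=\begin{bmatrix}H_{\alpha\alpha}&H_{\alpha\beta}&H_{\alpha\gamma}\\ H_{\beta\alpha}&(H_{\beta\beta})_+&0\\ H_{\gamma\alpha}&0&0\end{bmatrix}.$$
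The curvature operator, called $\mathcal A_{Z^*}$ in [16], is
$$(\mathcal AH)_{ij}=(\mathcal AH)_{ji}\equiv\frac{|\lambda_j|}{\lambda_i}H_{ij}\quad\text{for }(i,j)\in\alpha\times\gamma,$$
with all other entries zero. It is self-adjoint and positive semidefinite, and $\mathcal A\circ\Pi_{\mathcal C}=\mathcal A$.

**Proposition 7** For $K=\mathcal S^n_+$ and any $z^*$, there is a smooth map $\theta$ satisfying (9).

**Proof.** Given $H$, let $\Omega$ be the skew-symmetric matrix with zero diagonal blocks and
$$\Omega_{\alpha\beta}\equiv-\Lambda_\alpha^{-1}H_{\alpha\beta},\qquad
\Omega_{\alpha\gamma}\equiv-\Lambda_\alpha^{-1}H_{\alpha\gamma},\qquad
\Omega_{\beta\gamma}\equiv H_{\beta\gamma}\Lambda_\gamma^{-1}.$$
Put
$$B\equiv\operatorname{diag}(H_{\alpha\alpha},H_{\beta\beta},H_{\gamma\gamma}),\qquad
\hat B\equiv\operatorname{diag}(H_{\alpha\alpha},(H_{\beta\beta})_+,0).$$
These three matrices are Lipschitz in $H$ and vanish at $H=0$, and the first two are linear in $H$. Define
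$$\theta(H)\equiv e^{\Omega}(z^*+B)e^{-\Omega}.$$
For small $H$, the $\alpha$-block of $z^*+B$ is positive definite and its $\gamma$-block is negative definite. Thus $(z^*+B)_+=x^*+\hat B$. Since $e^\Omega$ is orthogonal,
$$\theta(H)_+=e^{\Omega}(x^*+\hat B)e^{-\Omega}.$$
Applying (8) to the smooth map $(\Omega,Y)\mapsto e^\Omega Ye^{-\Omega}$ gives
$$\theta(H)\simeq z^*+B+[\Omega,z^*],\qquad \theta(H)_+\simeq x^*+\hat B+[\Omega,x^*],$$
where $[\Omega,Y]\equiv\Omega Y-Y\Omega$. The matrix $[\Omega,\operatorname{diag}(d)]$ is symmetric, with entries $(d_j-d_i)\Omega_{ij}$. So both commutators have zero diagonal blocks, and their upper blocks are as follows.

| | $\alpha\beta$ | $\alpha\gamma$ | $\beta\gamma$ |
|---|---|---|---|
| $[\Omega,z^*]$ | $H_{\alpha\beta}$ | $(H+\mathcal AH)_{\alpha\gamma}$ | $H_{\beta\gamma}$ |
| $[\Omega,x^*]$ | $H_{\alpha\beta}$ | $H_{\alpha\gamma}$ | $0$ |

Therefore $B+[\Omega,z^*]=H+\mathcal AH$ and $\hat B+[\Omega,x^*]=\Pi_{\mathcal C}(H)$. Q.E.D.

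### 4.2 The Lorentz cone

Let $K=\{(u,t)\in\mathbb R^n\times\mathbb R:\|u\|\le t\}$. Write $z^*=(u,\tau)$ and $\rho\equiv\|u\|$. If $\rho>0$, let $v\equiv(u/\rho,0)$, let $P$ be the plane spanned by $v$ and $(0,1)$, and split each vector as $h=b+w$ with $b\in P$ and $w\in P^\perp$. The curvature operator is
$$\mathcal Ah\equiv\frac{\rho-\tau}{\rho+\tau}\,w\quad\text{if }|\tau|<\rho,\qquad \mathcal A\equiv0\quad\text{otherwise}.$$
It is self-adjoint and positive semidefinite, and equals $A(u,\tau)-I$ in the notation of [16].

**Proposition 8** For the Lorentz cone and any $z^*$, we have $\mathcal A\circ\Pi_{\mathcal C}=\mathcal A$, and there is a smooth map $\theta$ satisfying (9).

**Proof.** If $\rho=0$, take $\theta(h)=z^*+h$. Then (9) holds with equality near $0$, where $\mathcal C$ is $E$, $K$, or $\{0\}$ according as $\tau$ is positive, zero, or negative.

Let $\rho>0$. By the symmetry $w\mapsto-w$, the projector $\Pi_K$ agrees on $P$ with the projector onto the quadrant $K\cap P$. In coordinates along the edges of this quadrant, it takes positive parts. Hence $\Pi_K(z^*+b)=x^*+\Pi_{\mathcal C_0}(b)$ for small $b\in P$, where $\mathcal C_0\subseteq P$ is the critical cone of the quadrant. Also,
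$$\rho_+\equiv\langle v,x^*\rangle=\tfrac12\big[(\tau+\rho)_+-(\tau-\rho)_+\big].$$

If $\rho_+>0$, then $x^*$ is an interior point of $K$ or a smooth boundary point with normal in $P$. So $\mathcal C=\mathcal C_0+P^\perp$, and we set $\kappa\equiv\rho_+$. If $\rho_+=0$, then $z^*\in-K$, $\mathcal A=0$, and $\mathcal C=K\cap(z^*)^\perp=\mathcal C_0$; we set $\kappa\equiv\rho$. In both cases $\mathcal A\circ\Pi_{\mathcal C}=\mathcal A$.

Put $\Omega\equiv(wv^T-vw^T)/\kappa$ and $\theta(h)\equiv e^\Omega(z^*+b)$. The rotation $e^\Omega$ preserves $K$, so it commutes with $\Pi_K$. By (8),
$$\theta(h)\simeq z^*+b+\frac{\rho}{\kappa}\,w,\qquad
\Pi_K(\theta(h))\simeq x^*+\Pi_{\mathcal C_0}(b)+\frac{\rho_+}{\kappa}\,w.$$
In both cases this is (9). Q.E.D.

## 5 Strong Stability on the Two Cones

Let $x^*$ solve the CP $(K,F)$, and let $F$ be continuously differentiable near $x^*$. Put $M\equiv JF(x^*)$ and $z^*\equiv x^*-F(x^*)$, so that $x^*=\Pi_K(z^*)$. With $\mathcal C$ and $\mathcal A$ from Section 4, the linearized problem is
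$$\mathcal C\ni s\perp(M+\mathcal A)s-q\in\mathcal C^*. \tag{10}$$
Its normal map is
$$\mathbf G(h)\equiv(M+\mathcal A)\Pi_{\mathcal C}(h)+h-\Pi_{\mathcal C}(h).$$

**Theorem 9** Let $K$ be the semidefinite cone or the Lorentz cone, and let $F$ be continuously differentiable near a solution $x^*$ of the CP $(K,F)$. The following are equivalent:

(a) $x^*$ is strongly stable, or equivalently strongly regular, in the sense of Definition 1;

(b) for every $q\in E$, problem (10) has a unique solution, and this solution is Lipschitz in $q$;

(c) $\operatorname{sgn}\det(MV+I-V)=\operatorname{ind}(\mathbf G,0)=\pm1$ for every $V\in\partial_B\Pi_K(z^*)$;

(d) $\operatorname{sgn}\det((M+\mathcal A)W+I-W)=\operatorname{ind}(\mathbf G,0)=\pm1$ for every $W\in\partial_B\Pi_{\mathcal C}(0)$.

**Proof.** Write $\Phi\equiv\mathbf F^{\rm nor}_K$ and take $\theta$ from (9). Since $J\theta(0)=I+\mathcal A$ is positive definite, $\theta$ is an orientation-preserving diffeomorphism near $0$. By (8) and (9),
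$$\Phi(\theta(h))\simeq F(x^*)+M\Pi_{\mathcal C}(h)+(z^*+h+\mathcal Ah)-(x^*+\Pi_{\mathcal C}(h))=\mathbf G(h), \tag{11}$$
where the last equality uses $F(x^*)+z^*-x^*=0$ and $\mathcal A=\mathcal A\circ\Pi_{\mathcal C}$.

*(a) ⇔ (b).* By Theorem 3, (a) says that $\Phi$ is a locally Lipschitz homeomorphism near $z^*$. By (11), this holds exactly when $\mathbf G$ is one near $0$. By Lemma 4(a), that means $\mathbf G$ is a globally Lipschitz homeomorphism. This is (b), by the correspondence (1) for problem (10).

*(a) ⇔ (c).* Under either condition, $0$ is an isolated zero of $\mathbf G$. Lemma 4(b) and (11) then give
$$\operatorname{ind}(\mathbf G,0)=\operatorname{ind}(\Phi\circ\theta,0)=\operatorname{ind}(\Phi,z^*).$$
Let $S$ be the set of points near $z^*$ at which $\Pi_K$ is differentiable. On $S$,
$$J\Phi(z)=JF(\Pi_K(z))\,J\Pi_K(z)+I-J\Pi_K(z).$$
Since $J\Pi_K$ is bounded and $JF$ is continuous,
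$$\partial_S\Phi(z^*)=\{MV+I-V:\ V\in\partial_B\Pi_K(z^*)\}.$$
Theorem 5 now gives the equivalence.

*(b) ⇔ (d).* Apply Theorem 5 to $\mathbf G$, with $S$ the set of differentiability points of $\Pi_{\mathcal C}$. Q.E.D.

Condition (c) is what [16, Theorem 6 and Proposition 12] yield. The statement of [16, Theorem 17(c)], however, pairs the operator $M+\mathcal A$ of (d) with the set $\partial_B\Pi_K(z^*)$ of (c). That mixed condition is not equivalent to the others.

**Example 10** Let $K=\mathcal S^2_+$ and
$$F(X)=\begin{bmatrix}X_{11}-1&-2X_{12}\\-2X_{12}&X_{22}+1\end{bmatrix},\qquad x^*=\operatorname{diag}(1,0),\qquad z^*=\operatorname{diag}(1,-1).$$
In the coordinates $(H_{11},H_{12},H_{22})$,
$$M=\operatorname{diag}(1,-2,1),\qquad\mathcal A=\operatorname{diag}(0,1,0),\qquad\Pi_{\mathcal C}=\operatorname{diag}(1,1,0).$$
Thus $\mathbf G=\operatorname{diag}(1,-1,1)$ is invertible, and $x^*$ is strongly stable. The projector $\Pi_K$ is smooth near $z^*$, and (9) gives $V\equiv J\Pi_K(z^*)=\operatorname{diag}(1,\tfrac12,0)$. Yet $(M+\mathcal A)V+I-V=\operatorname{diag}(1,0,1)$ is singular.

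### Directional derivatives of a parametric solution

The sensitivity result of [16] follows from the same computation.

**Corollary 11** Let $K$ be one of the two cones, let $F(x,p)$ be continuously differentiable near $(x^*,p^*)$, and let $x^*$ be a strongly stable solution of the CP $(K,F(\cdot,p^*))$. For $p$ near $p^*$, the CP $(K,F(\cdot,p))$ has a unique solution $x(p)$ near $x^*$. The function $x(\cdot)$ is Lipschitz and semismooth near $p^*$, and $x'(p^*;d)$ is the solution of (10) with $q=-J_pF(x^*,p^*)d$.

**Proof.** Put $N\equiv J_pF(x^*,p^*)$ and $\Xi(z,p)\equiv(F(\Pi_K(z),p)+z-\Pi_K(z),\ p-p^*)$. As in (11),
$$\Xi(\theta(h),p^*+d)\simeq(\mathbf G(h)+Nd,\ d).$$
The right side is a globally Lipschitz homeomorphism, so $\Xi$ is a locally Lipschitz homeomorphism near $(z^*,p^*)$. Write $\Xi^{-1}(0,d)=(\theta(h(d)),p^*+d)$. Then $h(\cdot)$ is Lipschitz and $\mathbf G(h(d))=-Nd+o(\|d\|)$. By (1) and (9), the locally unique solution is
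$$x(p^*+d)=\Pi_K(\theta(h(d)))=x^*+\Pi_{\mathcal C}(\mathbf G^{-1}(-Nd))+o(\|d\|).$$

Only semismoothness remains. For this we use the known facts that both projectors are semismooth everywhere [2, 20], and that continuously differentiable maps and compositions of semismooth maps are semismooth [5]. Thus $\Xi$ is semismooth. By Corollary 6 so is $\Xi^{-1}$, and hence so is $x(\cdot)$. Q.E.D.

## 6 Conclusion

For continuously differentiable data on the semidefinite or Lorentz cone, relation (11) explains why the linear problem on the critical cone decides strong stability: in suitable coordinates, the two normal maps differ by a term of vanishing Lipschitz constant. The determinant conditions are instances of Theorem 5, which holds for all locally Lipschitz maps of a Euclidean space. Semismoothness of the projector is needed only to conclude that a parametric solution is itself semismooth.
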